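\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\stm}[2]{\par\medskip\noindent\textbf{#1} \textit{#2}\par\medskip}
\newcommand{\dfn}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\pf}{\noindent\textit{Proof.} }

\begin{document}
\title{The Price of Few Cuts in Chore Division with Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In chore division with externalities, an agent's disutility depends on who performs each part of a divisible chore. When disutilities are additive and normalized to total $1$, a proportional allocation costs each of the $n$ agents at most $1/n$. The $n-1$ cuts of the classical model need not suffice for such an allocation, and we determine how much is lost. With $c\le n-1$ cuts, where an agent may hold several intervals, the best approximation factor for proportionality is $1+\frac{n-1}{c+1}$, up to a relative error of at most $\sqrt{2/n}$. With $n-1$ cuts it therefore tends to $2$. If instead each agent may hold at most $k$ intervals, the best factor is $1+(1+o(1))/k$ when $k\to\infty$ and $k=o(n)$. For connected pieces it lies between $2-o(1)$ and $8$, and the least additive swap envy that can be guaranteed is $\Theta(1/n)$. Cakes behave differently: there, $n-1$ cuts lose a factor of $(1-o(1))n$. Our main guarantees come from choosing the cuts at a fixed point of Nash-product prices and then rounding.

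\keywords{Chore Division \and Fair Division \and Externalities}
\end{abstract}

\section{Introduction}
Chore division asks how $n$ agents should share an unpleasant, divisible task, such as a period of guard duty. It is the counterpart of cake cutting, where the resource is desirable. The two standard criteria are \textit{proportionality}, under which nobody bears more than a $1/n$ share by her own measure, and \textit{envy-freeness}, under which nobody would rather have another agent's piece. In the classical model both can be met with $n-1$ cuts, so that each agent receives a single interval \cite{DS,Su}. This matters in practice, since every cut is a handover.

Agents often care about the pieces of others as well. An engineer may be disturbed whenever an inexperienced colleague is on call, and one resident may suffer from the way another does the cleaning. Effects of this kind are called \textit{externalities}. Velez \cite{Velez} introduced swap envy-freeness to handle them for indivisible goods and money. Br\^anzei et al.~\cite{BPZ} brought externalities into cake cutting, and Sanpui \cite{Sanpui} carried their model over to chores.

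Fair allocations still exist in this model, but the known constructions cut the chore very many times. Our aim is to find how close to proportionality one can come when only a few cuts are allowed.

\subsection{Previous Work: Cuts under Externalities}
For two agents, one cut gives an allocation of the chore that is proportional and swap envy-free \cite[Theorem 1]{Sanpui}. For $n$ agents with continuous densities, Alon's necklace theorem \cite{Alon} gives a swap stable, and hence proportional, allocation with $(n-1)n^2$ cuts \cite{BPZ,Sanpui}. For piecewise constant and piecewise linear densities, \cite{Sanpui} gives explicit allocations whose number of cuts grows with the number of breakpoints. In the other direction, \cite[Theorem 2]{Sanpui} states that $n-1$ cuts may be too few for proportionality and swap envy-freeness together. That statement does not say how large the violation must be, or whether proportionality alone can fail. We know of no earlier approximation bounds under a cut budget in this model.

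\subsection{Related Works}
For indivisible items, Aziz et al.~\cite{Aziz} defined relaxations of fairness under externalities. Connor et al.~\cite{Connor} showed by discrepancy methods that envy-freeness up to $\Theta(\sqrt n)$ items is the best attainable. Their bundles have no contiguity constraint. Without externalities, the number of cuts has been studied for unequal entitlements \cite{SH} and for pieces of equal length \cite{KRS}, and approximate proportionality with connected pieces has been studied on graphs \cite{BS}.

We use several known ideas. Forcing cuts by interleaving the supports of different measures goes back to Stromquist and Woodall \cite{SW}; see also \cite{SH}. Our rounding lemma is a variant of those of Beck and Fiala \cite{BF} and Karp et al.~\cite{Karp}. Reading prices off a Nash product is due to Eisenberg and Gale \cite{EG}, and reciprocal slacks also drive the barrier method of \cite{BSS}.

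The closest general tool we know is the higher-rank form \cite{Branden} of the Marcus--Spielman--Srivastava theorem \cite{MSS}. Applied to $c+1$ fixed intervals of equal total disutility, it gives the factor $(1+\sqrt{n/(c+1)})^2$, which is $4$ for $n-1$ cuts. We remove the cross term, and so reach the right constant, by letting the cuts move with the prices.

\subsection{Our Results}
In Section 3, we construct piecewise constant instances on which few cuts force a large disutility. In Section 4, we prove guarantees for all instances that nearly match them. For $c\le n-1$ cuts and $Q=n(c+1)/(n+c)$, the least disutility bound that can be promised to every agent lies between $1/\lceil Q\rceil$ and $1/Q$. With at most $k\le n-2$ intervals per agent, the best factor is $1+\Theta(1/k)$, and we find the leading constant when $k\to\infty$ and $k=o(n)$. For connected pieces we do not find the exact factor: it is between $2-o(1)$ and $8$. In Section 5, we show that the best additive swap envy with connected pieces is $\Theta(1/n)$, and that $n-1$ cuts give no constant factor for cakes. In Section 6, we give a protocol that finds a connected allocation with factor $32$ using $O(n^3)$ queries. All proofs are in the appendix.

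\section{Preliminaries}
We use the model of \cite{Sanpui}. The chore is $[0,1]$ and the agents are $N=[n]$, where $n\ge2$. For $i,j\in N$ there is an integrable density $v_{i,j}\ge0$, and $V_{i,j}(X)=\int_X v_{i,j}$ is the disutility of agent $i$ when agent $j$ receives $X$. Disutilities are normalized so that
\begin{equation}\label{norm}
\sum_{j\in N}V_{i,j}([0,1])=1\qquad\text{for every }i\in N.
\end{equation}
An allocation $A=(A_1,\dots,A_n)$ divides the \emph{whole} chore into finite unions of intervals, some of which may be empty. Endpoints are ignored. The disutility of agent $i$ is $V_i(A)=\sum_j V_{i,j}(A_j)$.

\subsection{Fairness notions}
\dfn{Definition 1 (Approximate Proportionality).} An allocation $A$ is \textit{proportional within factor $\alpha$} if $V_i(A)\le\alpha/n$ for all $i$. It is \textit{proportional} if this holds with $\alpha=1$.

\dfn{Definition 2 (Approximate Swap Stability).} An allocation $A$ is \textit{$\epsilon$-swap stable} if for all $i,j,l\in N$,
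\[
V_{i,j}(A_j)+V_{i,l}(A_l)\le V_{i,j}(A_l)+V_{i,l}(A_j)+\epsilon .
\]
It is \textit{$\epsilon$-swap envy-free} if this holds whenever $j=i$.

\subsection{Cuts and blocks}
\dfn{Definition 3 (Blocks).} A \textit{block} of $A$ is a maximal interval of positive length held by one agent. The number of \textit{cuts} is the number of blocks minus one. An allocation is \textit{connected} if every agent holds at most one block.

A connected allocation has at most $n-1$ cuts, but the converse may fail.

\dfn{Definition 4 (Best Factors).} Let $\rho(n,c)$ be the infimum of all $\alpha$ such that every $n$-agent instance has an allocation with at most $c$ cuts that is proportional within factor $\alpha$. Define $\beta(n,k)$ in the same way for allocations with at most $k$ blocks per agent.

Without externalities, $n-1$ cuts and one block per agent achieve the factor $1$. We address the following question.
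\begin{center}
\emph{How large are $\rho(n,c)$ and $\beta(n,k)$ in the presence of externalities?}
\end{center}

\section{Lower Bounds for Proportionality}
Proportionality with connected pieces already fails for three agents.

\stm{Example 1.}{Let $v_{1,2}=v_{1,3}=\frac32$ on $[0,\frac13]$, $v_{2,1}=3$ on $[\frac13,\frac23]$, and $v_{3,2}=v_{3,3}=\frac32$ on $[\frac23,1]$, with all densities zero elsewhere. If agent $1$ holds nothing in the first third, then $V_1(A)=\frac12$. If she holds nothing in the last third, then $V_3(A)=\frac12$. Otherwise, in a connected allocation, she holds the entire middle third and $V_2(A)=1$.}

The next lemma extends this example. It places a sequence of \emph{gates} along the chore, where gate $g$ must not be left entirely to the agents in a set $T_g$. It then prevents a single block from serving two gates.

\stm{Lemma 1.}{Let $q\ge1$ be an integer. Let $T_1,\dots,T_G\subseteq N$ have size at most $q$, with at most $n$ of them nonempty, and suppose that
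\begin{equation}\label{count}
\sum_{g=1}^{G}|T_g|+\sum_{g=1}^{G-1}|N\setminus(T_g\cup T_{g+1})|\le nq .
\end{equation}
Then there is a piecewise constant instance in which every allocation $A$ with $\max_iV_i(A)<1/q$ has distinct blocks $J_1,\dots,J_G$ such that the holder of $J_g$ is not in $T_g$.}

Alternating two disjoint sets forces many blocks in total.

\stm{Theorem 1.}{Let $0\le c\le n-1$ and $Q=n(c+1)/(n+c)$. There is a piecewise constant instance in which every allocation with at most $c$ cuts has $\max_iV_i(A)\ge1/\lceil Q\rceil$.}

Repeating one set forces many blocks on a small group of agents.

\stm{Theorem 2.}{Let $1\le k\le n-2$ and $s=\lfloor(n-1)/(k+1)\rfloor$. There is a piecewise constant instance in which every allocation with at most $k$ blocks per agent has $\max_iV_i(A)\ge1/(n-s)$.}

Taking $k=n-2$ shows that exact proportionality can require some agent to hold $n-1$ separate intervals.

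\section{Existence of Nearly Proportional Allocations}
We cut the chore into $K$ intervals, share them fractionally, and round. A \textit{fractional assignment} is a nonnegative array $x=(x_{t,j})_{t\in[K],j\in N}$ with $\sum_jx_{t,j}=1$ for each $t$. It is \textit{integral} if all its entries are $0$ or $1$. Its \textit{support} is the set of pairs $e=(t,j)$ with $x_e>0$.

\stm{Lemma 2.}{Let $x$ be a fractional assignment with support $E$. For $h\in[M]$ and $e\in E$, let $b_{h,e}\ge0$ satisfy $\sum_hb_{h,e}\le D$ for every $e$. Then there is an integral assignment $\hat x$, supported in $E$, with
\[
\sum_{e\in E}b_{h,e}\hat x_e\le\sum_{e\in E}b_{h,e}x_e+\Big(1-\frac1M\Big)D\qquad\text{for all }h\in[M].
\]
It can be found with polynomially many arithmetic operations.}

The error in Lemma 2 depends on the \emph{most} costly pair in the support, whereas \eqref{norm} controls only an average. We close this gap by pricing each constraint at the reciprocal of its slack. At a maximum of the product of the slacks, each interval is shared only among its cheapest holders. We then move the cuts until all intervals have the same price.

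\dfn{Definition 5 (Monitor).} A \textit{monitor} $h$ has a capacity $C_h$ and, for each $j\in N$, a cost $F_{h,j}(I)=\gamma_{h,j}+\int_If_{h,j}$ on intervals, where $\gamma_{h,j}\ge0$ is a constant and $f_{h,j}\ge0$ is integrable. Given consecutive intervals $I_1,\dots,I_K$ that partition $[0,1]$, possibly with length zero, its \textit{load} under $x$ is $L_h=\sum_{t,j}x_{t,j}F_{h,j}(I_t)$.

An agent is a monitor with $\gamma_{h,j}=0$. A monitor with $f_{h,j}=0$ can count the intervals given to one agent. The load under the uniform assignment $x_{t,j}=1/n$ does not depend on where the cuts are.

\stm{Lemma 3.}{Fix $K\ge1$ and $M$ monitors, each of whose load under the uniform assignment is strictly below its capacity. Then there are intervals $I_1,\dots,I_K$, a fractional assignment $x$ with loads $L_h<C_h$, and a number $y$ such that
\begin{equation}\label{price}
\sum_{h=1}^M\frac{F_{h,j}(I_t)}{C_h-L_h}\ge y\quad\text{for all }t,j,\quad\text{with equality if }x_{t,j}>0 .
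\end{equation}
Moreover, some integral assignment of these intervals puts a load of at most $L_h+(1-\frac1M)\,y\,(C_h-L_h)$ on every monitor $h$.}

It remains to bound $y$. Using only the agents as monitors gives the counterpart of Theorem 1.

\stm{Theorem 3.}{For every $c\ge0$, every instance has an allocation with at most $c$ cuts that is proportional within factor $1+\frac{n-1}{c+1}$. Equivalently, $V_i(A)\le1/Q$ for all $i$, where $Q=n(c+1)/(n+c)$.}

Adding one counter for each agent gives the counterpart of Theorem 2.

\stm{Theorem 4.}{For every $k\ge1$, every instance has an allocation with at most $k$ blocks per agent that is proportional within factor $\alpha_k$, where
\[
\alpha_1=8,\qquad\alpha_2=3,\qquad\alpha_k=1+\frac1{(\sqrt{k+1}-1)^2}\quad(k\ge3).
\]}

Together, these four theorems answer the question of Section 2 as follows.

\stm{Corollary 1.}{(i) For $0\le c\le n-1$,
\[
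\frac{1}{1+\sqrt{2/n}}\Big(1+\frac{n-1}{c+1}\Big)\le\rho(n,c)\le1+\frac{n-1}{c+1},
\]
and the upper bound is exact whenever $Q$ is an integer. In particular, $\rho(n,n-2)=2$ for even $n$. Also, $2-\frac4{n+2}\le\rho(n,n-1)\le2-\frac1n$.

\noindent(ii) For $1\le k\le n-2$ we have $\beta(n,k)=1+\Theta(1/k)$, with absolute constants. If $k\to\infty$ and $k=o(n)$, then $\beta(n,k)=1+(1+o(1))/k$.

\noindent(iii) For connected allocations, $2-\frac4{n+2}\le\beta(n,1)\le8$.}

\section{Relationship to Envy and to Cake Cutting}
An agent cannot gain more from a swap than her current disutility, so the guarantees above also bound envy. The resulting order $1/n$ cannot be improved. This gives a quantitative form of \cite[Theorem 2]{Sanpui}, in which proportionality is no longer required.

\stm{Theorem 5.}{Every instance has a connected $\frac8n$-swap stable allocation, and a $\frac2n$-swap stable allocation with at most $n-1$ cuts. For $n\ge10$, there is a piecewise constant instance in which no allocation with at most $n-1$ cuts is $\epsilon$-swap envy-free for any $\epsilon<\frac1{22n}$.}

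The chore model is presented in \cite{Sanpui} as a mirror of the cake model. Under a cut budget the two are far apart. In the following theorem the $V_{i,j}$ are \emph{utilities}, normalized by \eqref{norm}, and the proportional share is again $1/n$.

\stm{Theorem 6.}{Every cake instance has an allocation with at most $n-1$ cuts and $\min_iV_i(A)\ge1/n^2$. There is a piecewise constant cake instance, in which only one agent has externalities, where every allocation with at most $n-1$ cuts has $\min_iV_i(A)\le1/(n^2-2n+2)$.}

\section{Complexity Considerations}
The extended Robertson--Webb model \cite{BPZ} has two kinds of queries. The query $\mathrm{Evaluate}_{i,j}(a,b)$ returns $V_{i,j}([a,b])$, and $\mathrm{Cut}_{i,j}(a,w)$ returns a point $b$ with $V_{i,j}([a,b])=w$. Exact proportionality admits no finite protocol in this model \cite{BPZ,Sanpui}. Our Lemma 3 uses a fixed point and gives no protocol either, but a weaker constant can be reached without it.

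\stm{Theorem 7.}{There is a deterministic protocol that uses $O(n^3)$ queries and polynomially many arithmetic operations, and returns a connected allocation of the chore that is proportional within factor $32$.}

\section*{Appendix}
The proofs follow the order of the main text, and each begins with a short reminder of the claim. Two intervals \emph{overlap} if their intersection has positive length.

\section*{Lower Bounds for Proportionality}
\stm{Lemma 1.}{Under the stated conditions on $T_1,\dots,T_G$, some instance forces every allocation with $\max_iV_i(A)<1/q$ to have distinct blocks $J_g$ held outside $T_g$.}

\pf Divide $[0,1]$ into equal intervals $P_1,B_1,P_2,\dots,B_{G-1},P_G$, in this order. A \emph{charge} $(i,j,X)$ adds the density $1/(q|X|)$ on $X$ to $v_{i,j}$. By \eqref{norm}, each agent $i$ can carry $q$ charges.

Choose a different agent $i_g$ for each nonempty $T_g$, and give her the charges $(i_g,j,P_g)$ for $j\in T_g$. Next, for each $g<G$ and each $j\notin T_g\cup T_{g+1}$, give a charge $(i,j,B_g)$ to some agent $i$ who has fewer than $q$ charges so far. Such an agent exists by \eqref{count}. Finally, add nonnegative constants to the densities until \eqref{norm} holds. This can only raise disutilities.

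Suppose that $\max_iV_i(A)<1/q$. If agents in $T_g$ held all of $P_g$, then $V_{i_g}(A)\ge1/q$. Hence some block $J_g$ overlaps $P_g$ and has its holder outside $T_g$.

Suppose that $J_g=J_{g'}$ with $g<g'$. If $g'>g+1$, this block contains $P_{g+1}$, so $J_g=J_{g+1}$ in any case. Its holder $j$ is then outside $T_g\cup T_{g+1}$ and holds all of $B_g$. The agent with the charge $(i,j,B_g)$ has $V_i(A)\ge1/q$, a contradiction. \qed

\stm{Theorem 1.}{For $c\le n-1$, some instance has $\max_iV_i(A)\ge1/\lceil Q\rceil$ for every allocation with at most $c$ cuts.}

\pf Put $K=c+1$, so that $Q=nK/(n+K-1)$.

First suppose that $q=\lceil Q\rceil\le n/2$. Then $K\le n-1$, because $K=n$ gives $Q>n/2$. Take $G=K+1\le n$, and let the $T_g$ alternate between two disjoint sets of size $q$. The left side of \eqref{count} is
\[
(K+1)q+K(n-2q)=nK-(K-1)q,
\]
which is at most $nq$ since $q\ge Q$. By Lemma 1, an allocation with all disutilities below $1/q$ has at least $K+1$ blocks, and so has more than $c$ cuts.

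Otherwise, put $q=\lfloor n/2\rfloor+1\le\lceil Q\rceil$ and $G=n+1$. Let $T_1=\emptyset$. Let $T_2,\dots,T_{n+1}$ alternate between a set $T$ of size $\lceil n/2\rceil$ and its complement, starting with $T$. The left side of \eqref{count} is
\[
\lceil n/2\rceil^2+\lfloor n/2\rfloor^2+\lfloor n/2\rfloor .
\]
For $n=2h$ this equals $h(2h+1)\le nq$, and for $n=2h+1$ it equals $(2h+1)(h+1)=nq$. Thus every allocation with at most $n-1$ cuts has a disutility of at least $1/q\ge1/\lceil Q\rceil$. \qed

\stm{Theorem 2.}{For $k\le n-2$, some instance has $\max_iV_i(A)\ge1/(n-s)$ for every allocation with at most $k$ blocks per agent.}

\pf Choose $S\subseteq N$ of size $s\ge1$. Put $q=n-s$, $G=ks+1\le n$, and $T_g=N\setminus S$ for every $g$. Condition \eqref{count} becomes
\[
ks\cdot s\le(n-s)(n-ks-1).
\]
It holds because $n\ge(k+1)s+1$ gives $n-s\ge ks$ and $n-ks-1\ge s$. By Lemma 1, if all disutilities are below $1/q$, then the agents in $S$ hold at least $ks+1$ blocks. One of them holds more than $k$. \qed

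\section*{Existence of Nearly Proportional Allocations}
\stm{Lemma 2.}{If $\sum_hb_{h,e}\le D$ on the support of $x$, then $x$ can be rounded within its support so that none of the $M$ sums rises by more than $(1-1/M)D$.}

\pf Put $\ell_h=\sum_eb_{h,e}x_e$ and $\theta=(1-1/M)D$. We modify a fractional assignment $x'$ with support $E'\subseteq E$, starting from $x'=x$. Call $h$ \emph{safe} if $\sum_{e\in E'}b_{h,e}\le\ell_h+\theta$. The support will only shrink, so a safe index stays safe. We maintain the invariant
\[
\sum_{e\in E'}b_{h,e}x'_e\le\ell_h\qquad\text{for every unsafe }h.
\]
Let $d=|E'|-K=\sum_{e\in E'}(1-x'_e)$. If $d=0$, then $x'$ is integral, and it satisfies the required bound for both safe and unsafe indices.

Suppose that $d\ge1$, and let $p$ be the number of unsafe indices. By the invariant, each of them has $\sum_{e\in E'}b_{h,e}(1-x'_e)>\theta$. If $p\ge1$, then $D>0$, and summing gives $p\theta<Dd$. Hence $d>p-p/M\ge p-1$. So $p\le d$ in all cases.

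The arrays $w$ supported in $E'$ with $\sum_jw_{t,j}=0$ for all $t$ form a space of dimension $d$. Map such an array to the vector $(\sum_eb_{h,e}w_e)_{h\text{ unsafe}}\in\mathbb R^p$. Since $p\le d$, this linear map either has a nonzero kernel or is a bijection. In both cases some $w\ne0$ has an image with no positive coordinate. The array $w$ has a negative entry, so we can move $x'$ along $w$ until a coordinate in $E'$ first reaches zero. This keeps the invariant and shrinks the support.

There are at most $|E|$ steps, and each needs one Gaussian elimination. \qed

\stm{Lemma 3.}{If the uniform assignment is strictly within all capacities, then some intervals and some fractional assignment satisfy \eqref{price}, and the assignment can be rounded as stated.}

\pf Let $Z$ be the simplex of length vectors $z=(z_1,\dots,z_K)$, and let $I_t(z)$ be the corresponding intervals. The loads $L_h(z,x)$ are jointly continuous and are linear in $x$. For each $z$, maximize
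\[
\Phi(z,x)=\prod_{h=1}^M\max\{C_h-L_h(z,x),\,0\}
\]
over the compact set of fractional assignments. The uniform assignment has $\Phi>0$, so every maximizer has $L_h<C_h$ for all $h$.

The function $\sum_h\log(C_h-L_h)$ is strictly concave in the load vector. Hence all maximizers at $z$ have the same load vector $L^*(z)$. If $z^r\to z$, then every limit point of maximizers at $z^r$ is a maximizer at $z$. By compactness, $L^*$ is continuous. The following functions are therefore continuous:
\[
p_h(z)=\frac1{C_h-L_h^*(z)},\quad
\pi_{t,j}(z)=\sum_hp_h(z)F_{h,j}(I_t(z)),\quad
y_t(z)=\min_j\pi_{t,j}(z).
\]
Let $x$ be a maximizer at $z$ with $x_{t,j}>0$. Moving weight from $(t,j)$ to $(t,j')$ changes $\log\Phi$ at the rate $\pi_{t,j}-\pi_{t,j'}$. This rate cannot be positive, so $\pi_{t,j}(z)=y_t(z)$.

We now make the $y_t$ equal. We use the KKM lemma \cite{KKM}: if $Z_1,\dots,Z_K\subseteq Z$ are closed, and every $z$ lies in some $Z_t$ with $z_t>0$, then the $Z_t$ have a common point. Take
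\[
Z_t=\{z:\ y_t(z)\ge y_{t'}(z)\text{ for all }t'\}.
\]
Every $y_t(z)$ is at least $\min_j\sum_hp_h(z)\gamma_{h,j}$, with equality when $z_t=0$. So the largest of the $y_t(z)$ is attained at some $t$ with $z_t>0$, and the KKM lemma applies. At a common point all $y_t$ have the same value $y$, and any maximizer there satisfies \eqref{price}.

Finally, apply Lemma 2 with $b_{h,(t,j)}=p_hF_{h,j}(I_t)$ and $D=y$. Dividing its conclusion by $p_h$ gives the bound on the integral loads. \qed

\stm{Theorem 3.}{With $c$ cuts, the factor $1+\frac{n-1}{c+1}$ is always attainable.}

\pf Put $K=c+1$ and $\tau=\frac1n(1+\frac{n-1}K)$. Use the $n$ agents as monitors, with $F_{i,j}=V_{i,j}$ and capacity $\tau$. Their uniform loads are $1/n<\tau$, so Lemma 3 applies. Put $\lambda_i=1/(\tau-L_i)$ and $\Lambda=\sum_i\lambda_i$.

Multiplying \eqref{price} by $x_{t,j}$ and summing gives $\sum_i\lambda_iL_i=Ky$. Since $\lambda_i(\tau-L_i)=1$ for each $i$, we obtain
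\[
\tau\Lambda=n+Ky .
\]
Summing \eqref{price} over all pairs $(t,j)$ and using \eqref{norm} gives
\[
\Lambda\ge nKy .
\]
Therefore $n\ge(\tau n-1)Ky=(n-1)y$, that is, $(1-\frac1n)y\le1$. The integral assignment of Lemma 3 thus gives every agent a disutility of at most $L_i+(\tau-L_i)=\tau$. It uses at most $K-1=c$ cuts. \qed

\stm{Theorem 4.}{With $k$ blocks per agent, the factor $\alpha_k$ is always attainable.}

\pf We use $2n$ monitors and an integer $K<(k+1)n$, to be chosen below. Each agent is a monitor with capacity $\tau=\alpha_k/n$ and load $L_i$. For each $j\in N$ there is also a counter with capacity $k+1$. It costs $1$ when an interval goes to $j$ and $0$ otherwise, so its load is $U_j=\sum_tx_{t,j}$. The uniform loads are $1/n$ and $K/n$, so Lemma 3 applies.

It suffices to prove that
\begin{equation}\label{goal}
y<\frac{2n}{2n-1}.
\end{equation}
Indeed, all integral loads are then strictly below their capacities. Each agent has disutility below $\tau$ and receives fewer than $k+1$ intervals.

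Put $\lambda_i=1/(\tau-L_i)$ and $\mu_j=1/(k+1-U_j)$, and write
\[
\Lambda=\sum_i\lambda_i,\qquad\Gamma=\sum_j\mu_j,\qquad W=\sum_i\lambda_iL_i,\qquad R=\sum_j\mu_jU_j .
\]
As in the proof of Theorem 3,
\[
W+R=Ky,\quad\ \tau\Lambda=n+W,\quad\ (k+1)\Gamma=n+R,\quad\ \Lambda+K\Gamma\ge nKy .
\]
With $a=1/\alpha_k$ and $b=K/((k+1)n)$, both less than $1$, these combine to give
\begin{equation}\label{ab}
W+R\le a(n+W)+b(n+R).
\end{equation}
If $a\le b$, then \eqref{ab} and $W\ge0$ give
\begin{equation}\label{case1}
\frac{Ky}n\le\frac{a+b}{1-b}.
\end{equation}
If $a\ge b$, we use $\sum_jU_j=K$. The inequality between the arithmetic and harmonic means gives $\Gamma\ge n^2/((k+1)n-K)$, so $R\ge nb/(1-b)$. By \eqref{ab}, $(1-a)Ky\le(a+b)n-(a-b)R$. Substituting the bound on $R$ gives
\begin{equation}\label{case2}
\frac{Ky}n\le\frac a{1-a}+\frac b{1-b}.
\end{equation}

\emph{Case $k=1$.} Take $K=\lceil n/2\rceil$ and $u=K/n$, so that $\frac12\le u\le\frac12+\frac1{2n}$. Here $a=\frac18\le b=\frac u2$, and \eqref{case1} gives
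\[
y\le\frac{1/8+u/2}{u(1-u/2)}=1+\frac{(u-1/2)^2}{u(2-u)}\le1+\frac1{3n^2}.
\]
This implies \eqref{goal}.

\emph{Case $k=2$.} Take $K=n$. Then $a=b=\frac13$, and \eqref{case1} gives $y\le1$.

\emph{Case $k\ge3$.} Put $\sigma=\sqrt{k+1}\ge2$ and $u=\sigma(\sigma-1)\ge2$, and take $K=\lfloor un\rfloor$. Then $b\le(\sigma-1)/\sigma$, so
\[
\frac b{1-b}\le\sigma-1\le(\sigma-1)^2=\frac a{1-a}.
\]
In particular $a\ge b$, and \eqref{case2} gives $Ky/n\le(\sigma-1)^2+(\sigma-1)=u$. Hence
\[
y\le\frac{un}K<\frac{un}{un-1}\le\frac{2n}{2n-1}.
\]
This proves \eqref{goal} in all cases. \qed

\stm{Corollary 1.}{The stated estimates for $\rho(n,c)$ and $\beta(n,k)$ hold.}

\pf Theorems 1 and 3 give $n/\lceil Q\rceil\le\rho(n,c)\le n/Q$. Since $(c+1)/2\le Q\le c+1$,
\[
\frac{\lceil Q\rceil}Q\le1+\min\Big\{\frac cn,\frac2{c+1}\Big\}\le1+\sqrt{2/n}.
\]
For $c=n-2$ we have $Q=n/2$. For $c=n-1$ we have $n/2<Q\le(n+1)/2$, so $\lceil Q\rceil=\lfloor n/2\rfloor+1$. This proves (i).

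For (ii), Theorems 2 and 4 give $s/(n-s)\le\beta(n,k)-1\le\alpha_k-1$. The left side is at least $1/(2k+2)$, since $s\ge\max\{1,(n-1)/(2k+2)\}$. The right side is $O(1/k)$. Both are $(1+o(1))/k$ when $k\to\infty$ and $k=o(n)$.

Part (iii) follows from $\beta(n,1)\ge\rho(n,n-1)$ and Theorem 4. \qed

\section*{Relationship to Envy and to Cake Cutting}
\stm{Theorem 5.}{Swap stability within $8/n$ is attainable with connected pieces, and within $2/n$ with $n-1$ cuts. For $n\ge10$, swap envy below $1/(22n)$ may be unattainable with $n-1$ cuts.}

\pf For $j\ne l$ we have $V_{i,j}(A_j)+V_{i,l}(A_l)\le V_i(A)$. The two guarantees therefore follow from Theorems 4 and 3.

For the lower bound, let $\mu(X)=|X\cap[0,\frac12]|$ and $\nu(X)=|X\cap[\frac12,1]|$. Set
\[
V_{i,i}(X)=\tfrac12|X|\ \ (i\in N),\qquad V_{1,2}=\tfrac12\mu,\qquad V_{i,1}=\tfrac12\mu,\ \ V_{i,2}=\tfrac12\nu\ \ (i\ge4),
\]
and let the other disutilities be zero. Each agent's total is at most $1$. To obtain \eqref{norm}, add one constant to all $n$ of her densities. This adds the same amount to both sides of each swap inequality, so we may ignore it.

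Suppose that $A$ has at most $n-1$ cuts and is $\epsilon$-swap envy-free, where $\delta=2\epsilon<1/(11n)$. Agent $3$ is involved in no externality, so $\big||A_i|-|A_3|\big|\le\delta$ for every $i$. Any two lengths thus differ by at most $2\delta$, and
\begin{equation}\label{len}
\frac9{11n}<|A_i|<\frac{13}{11n}\qquad\text{for all }i.
\end{equation}
There are at most $n$ blocks, so each piece is a single block. Since $4\cdot\frac{13}{11n}<\frac12$ and at most one block crosses the midpoint, each half of the chore contains at least four whole blocks. Hence there are $i,i'\ge4$ with $\mu(A_i)=0$ and $\nu(A_{i'})=0$.

The swap inequality of agent $i$ toward agent $1$ reads
\[
|A_i|+\mu(A_1)\le|A_1|+\mu(A_i)+\delta ,
\]
so $\mu(A_1)\le3\delta$. In the same way, the inequality of $i'$ toward agent $2$ gives $\nu(A_2)\le3\delta$. The inequality of agent $1$ toward agent $2$ gives $\mu(A_2)\le\mu(A_1)+3\delta\le6\delta$. Therefore $|A_2|\le9\delta<9/(11n)$, contradicting \eqref{len}. \qed

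\stm{Theorem 6.}{For cakes, the best utility guarantee with $n-1$ cuts lies between $1/n^2$ and $1/(n^2-2n+2)$.}

\pf For the guarantee, we adapt the moving knife of \cite{DS}. Start at the left end of the remaining cake. Stop at the first point where the interval $I$ swept so far has $V_{i,j}(I)=1/n^2$ for some unmarked agent $i$ and some $j$. Give $I$ to $j$ and mark $i$.

Each round lowers $\sum_jV_{i',j}$ of the remaining cake by at most $1/n$ for every unmarked agent $i'$. At the start of each of the first $n$ rounds this sum is therefore at least $1/n$, so the knife does stop. After $n$ rounds all agents are marked, and we extend the last interval to the end of the cake.

For the example, divide $[0,1]$ into equal intervals $B_0,P_1,B_1,\dots,P_{n-1},B_{n-1}$. Each agent $g<n$ values only her own share of $P_g$, uniformly and with total $1$. Put $H=n^2-2n+2$. For $0\le g\le n-1$, let $v_{n,j}$ be constant on $B_g$ with
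\[
V_{n,j}(B_g)=\begin{cases}0&\text{if }j<n\text{ and }j\in\{g,g+1\},\\ 1/H&\text{otherwise,}\end{cases}
\]
and let $v_{n,j}$ vanish on the intervals $P_g$. There are $2(n-1)+(n-2)^2=H$ nonzero terms, so \eqref{norm} holds.

Consider an allocation with at most $n$ blocks in which all utilities are positive. Each $g<n$ holds a block $J_g$ that overlaps $P_g$. These blocks are distinct and appear in the order $J_1,\dots,J_{n-1}$. Among the intervals $B_0,\dots,B_{n-1}$, the block $J_g$ can overlap only $B_{g-1}$ and $B_g$, so it is worthless to agent $n$. There is at most one further block. It lies before $J_1$, after $J_{n-1}$, or between two consecutive $J_g$, so it overlaps at most one $B_g$. Hence $V_n(A)\le1/H$. \qed

\section*{Complexity Considerations}
\stm{Theorem 7.}{A connected allocation with factor $32$ can be found with $O(n^3)$ queries and polynomially many arithmetic operations.}

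\pf If $n\le32$, give the whole chore to one agent. Otherwise put $K=\lfloor n/4\rfloor$, so that $n/K\le4.4$, and put $\delta=1/(2n^2)$.

For each pair $(i,j)$, evaluate $V_{i,j}([0,1])$. For each positive multiple of $\delta$ up to this value, use a Cut query to mark a point $z$ where $V_{i,j}([0,z])$ equals that multiple. Counted with multiplicity, there are $H\le n/\delta=2n^3$ marks. Sort them, and cut at the marks of rank $\lceil tH/K\rceil$ for $t=1,\dots,K-1$. Each resulting interval $I_t$ has at most $H/K$ marks in its interior. An interval with $m$ interior marks of the pair $(i,j)$ has $V_{i,j}$-value at most $(m+1)\delta$. Hence
\[
\sum_{i,j}V_{i,j}(I_t)\le\Big(\frac HK+n^2\Big)\delta\le\frac nK+\frac12\le5 .
\]
Evaluate all $Kn^2$ numbers $V_{i,j}(I_t)$.

Put $r=\lceil n/2\rceil$. For each $t$, set $x_{t,j}=1/r$ for the $r$ agents $j$ with the smallest values of $\sum_iV_{i,j}(I_t)$, and set $x_{t,j}=0$ for the others. The selected values are at most $5/(n-r+1)\le10/n$. Under $x$, each agent's disutility is at most $1/r\le2/n$, and each agent receives total weight at most $K/r\le1/2$.

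Apply Lemma 2 with $2n$ indices. Agent $i$ has the coefficient $\frac n{30}V_{i,j}(I_t)$ on the pair $(t,j)$. The counter of agent $j$ has the coefficient $\frac23$ on each pair $(t,j)$, and $0$ on the other pairs. On the support the coefficients sum to at most $\frac13+\frac23=1$, so each of the $2n$ sums rises by less than $1$. Every disutility is then below $\frac2n+\frac{30}n$, and every agent receives fewer than $\frac12+\frac32=2$ intervals. \qed

\section*{Discussion}
For every cut budget up to $n-1$, the bounds of Sections 3 and 4 agree asymptotically. With the classical budget of $n-1$ cuts, externalities cost a factor tending to $2$ for chores and a factor of $(1-o(1))n$ for cakes. Two questions remain open. The first is the exact factor for connected allocations, which we have placed only between $2-o(1)$ and $8$; we conjecture that it tends to $2$. The second is whether the factor of Theorem 3 can be approached in polynomial time, since our proof locates the cuts by a fixed-point argument.

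\end{document}
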